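# A (2+ε)-Approximation for Minimum-Norm Load Balancing with Independent, Stationary Machine Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahimpur and Swamy showed that minimum-norm load balancing is essentially as approximable with Poisson jobs as with deterministic ones. Their argument needs all machines to be equally noisy. We ask what happens when each machine has noise of its own. In our model, machine $i$ takes a random time $Z_i(\lambda)$ to perform $\lambda$ units of work. The $Z_i$ are independent nondecreasing processes with stationary increments and finite means, and are otherwise arbitrary. This covers Poisson jobs on machines with speeds, random speeds, and breakdowns with heavy-tailed repairs. The goal is to minimize the expected value of a monotone, symmetric norm of the completion times.

Given the means, a value oracle for the norm, and an oracle approximating $\mathbf E[(Z_i(\lambda)-t)^+]$, we obtain a deterministic $(2+\varepsilon)$-approximation on unrelated machines. Under Almost-ETH, the constant 2 is known to be optimal even without noise. If job sizes do not depend on the machine and the increments are exchangeable, we obtain a PTAS. One ingredient is a rounding lemma that approximately preserves any number of linear costs, and exceeds the Shmoys–Tardos load bound by only $\varepsilon$ jobs in total over all machines.

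**Keywords and phrases:** approximation algorithms, stochastic load balancing, symmetric norms, iterative rounding

## 1 Introduction

An instance of *minimum-norm load balancing with random clocks* (ClockNormLB) has a set $J$ of $n$ jobs, $m$ machines, and a monotone, symmetric norm $f$ on $\mathbb R^m$. Job $j$ requires $p_{ij}\ge0$ units of work on machine $i$. An assignment $\sigma:J\to[m]$ therefore induces the work vector $y^\sigma$ with $y^\sigma_i=\sum_{j:\sigma(j)=i}p_{ij}$.

Machine $i$ completes $\lambda$ units of work at time $Z_i(\lambda)$. Its *clock* $Z_i$ is a random nondecreasing function with $Z_i(0)=0$ and finite mean. The clocks are independent, and each is *stationary*: $Z_i(a+\lambda)-Z_i(a)$ has the law of $Z_i(\lambda)$ for all $a,\lambda\ge0$. The assignment is chosen in advance, and should minimize $g(y^\sigma)$, where
$$g(y):=\mathbf E\big[f\big(Z_1(y_1),\dots,Z_m(y_m)\big)\big].$$

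Different machines may have entirely different clocks. Here are some examples.

- *Poisson jobs with speeds.* $Z_i$ is a Poisson process divided by a speed $s_i$.
- *Breakdowns.* $Z_i(\lambda)$ is $\lambda$ plus the i.i.d. repair times of failures that occur at a Poisson rate. Any other nondecreasing Lévy process with finite mean also qualifies.
- *Random speeds.* $Z_i(\lambda)=\int_0^\lambda X_i(s)\,ds$ for a stationary process $X_i\ge0$, which may be a single random constant.
- *Batches.* Job $j$ consists of $p_{ij}$ tasks, and task durations on machine $i$ form a stationary sequence $X_1,X_2,\dots$. Take $Z_i(\lambda)=X_1+\dots+X_{\lfloor\lambda+U\rfloor}$, with $U$ independent and uniform on $[0,1)$.

The case $Z_i(\lambda)=\lambda$ is the problem MinNormLB of Chakrabarty and Swamy [5, 6]. Ibrahimpur and Swamy [16] gave a $(2+\varepsilon)$-approximation for it, and a PTAS on identical machines. The former nearly matches the classical factor 2 for makespan [20, 25]. Azar, Panigrahi and Vardi [3] recently ruled out any smaller constant for makespan under Almost-ETH, the hypothesis that $N$-variable 3-SAT has no $2^{O(N^{1-\delta})}$-time algorithm for any $\delta>0$.

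For independent jobs with arbitrary distributions, large constant factors are known for makespan [18, 11], $\ell_p$ norms [23] and $\mathsf{Top}_\ell$ norms [15]. The guarantees we know of for general norms grow with $m$ [15, 17, 14]. Poisson jobs behave much better [9, 7]. In [16], a randomized reduction transfers both results for MinNormLB to the case where every $Z_i$ is a standard Poisson process.

That reduction looks only at the sorted vector of mean loads, which carries too little information once the clocks differ. Take $n$ unit jobs, $n$ machines with clock $\lambda$, and $n$ machines with clock $n\cdot\mathsf{Pois}(\lambda/n)$. One job on each machine of the first kind gives expected makespan 1. One job on each machine of the second kind gives at least $(1-1/e)n$. Does the factor 2 survive when machines are unequally noisy? We have not found this question in the literature.

**Our contributions.** We show that it does. By stationarity, $\mathbf E[Z_i(\lambda)]=\mu_i\lambda$, and we assume that the $\mu_i$ are given positive rationals. We access $f$ through a value oracle. We access the clocks through an *excess oracle*, which takes $\lambda,t,\zeta$ and returns
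$$\phi_i(\lambda,t):=\mathbf E\big[(Z_i(\lambda)-t)^+\big]$$
within additive error $\zeta(\mu_i\lambda+t)$, in time polynomial in $1/\zeta$ and the query length. With this access, we prove the following.

- ClockNormLB on unrelated machines has a deterministic $(2+\varepsilon)$-approximation (Theorem 4.1). We know of no earlier constant factor for general norms, even for Poisson jobs with unrelated rates on machines with speeds.
- There is a deterministic PTAS when $p_{ij}=p_j$ and every clock has exchangeable increments (Theorem 5.1). Lévy processes and random constant speeds are examples. The clocks may still differ, so the machines need not be ordered from better to worse.

Dropping independence, stationarity, or the symmetry of $f$ makes the problem as hard as set cover (Remark 4.5).

For a Poisson process the excess oracle is deterministic: return $(\lambda-t)^+$ if $\lambda\ge\zeta^{-2}$, and sum the series otherwise. For any clock that can be sampled, the identity $\phi_i(\lambda,t)=\mu_i\lambda-\mathbf E[\min\{Z_i(\lambda),t\}]$ gives an oracle that is correct with high probability.

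**Our techniques.** The reduction in [16] uses two properties of $g$: monotonicity under majorization, and subhomogeneity, meaning $g(\theta y)\le\theta g(y)$ for $\theta\ge1$. The example above shows that the first fails here. So does the second. For the clocks $\lfloor\lambda+U_i\rfloor$ and $f=\ell_\infty$,
$$g(\mathbf 1)=1,\qquad g\big((1+\delta)\mathbf 1\big)=2-(1-\delta)^m\quad(0<\delta<1).\tag{1}$$
What stationarity does give is that $g$ is subadditive and each $\phi_i(\cdot,t)$ is convex.

In place of majorization we prove a comparison theorem for product distributions (Theorem 3.2). After setting aside a constant number of machines, it controls $g$ within a factor $1+O(\varepsilon)$ by the convex functions $\sum_i\phi_i(y_i,t)$. The closest earlier statement is the approximate stochastic majorization of [15], which loses a constant factor. Our proof uses Le Cam's Poisson approximation [19], a tool that Li and Yuan [21] applied to stochastic optimization.

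As in [6, 16], we then bound the work on a machine by its fractional work plus its largest job, and pay about the optimum for each of these two vectors. The roundings of [16] and Bansal [4] accommodate side constraints by allowing $1+\delta$ extra jobs on *each* machine. By (1), we cannot afford this. Lemma 4.3 allows $1+\xi_i$ extra jobs on machine $i$, where the *sum* of the $\xi_i$ is at most $\varepsilon$. It combines iterative rounding [22, 16] with the idea of cutting long paths, familiar from matching problems with side constraints [2, 10].

## 2 Preliminaries

Throughout, $1/\varepsilon\ge100$ is an integer, and polynomial time refers to fixed $\varepsilon$. Let $\mathsf{Top}_\ell(v)$ be the sum of the $\ell$ largest entries of $v\ge0$. We normalize $f(1,0,\dots,0)=1$, so that $\max_iv_i\le f(v)\le\sum_iv_i$. We use the majorization inequality [12]: if $\mathsf{Top}_\ell(v)\le\mathsf{Top}_\ell(v')$ for all $\ell$, then $f(v)\le f(v')$.

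Until Section 5, we rescale each machine's unit of work so that $\mu_i=1$. Then $\max_iy_i\le g(y)\le\sum_iy_i$. Let $y^*$ be an optimal work vector and $\mathsf{OPT}=g(y^*)$. For $\mathsf{UB}=\sum_j\min_ip_{ij}$, which we may assume is positive, we have $\mathsf{UB}/m\le\mathsf{OPT}\le\mathsf{UB}$.

Part (b) below is a form of stochastic convexity in the sense of [24].

**Lemma 2.1.** *(a) The function $g$ is monotone, and $g(y+y')\le g(y)+g(y')$. (b) For $t\ge0$, the function $\phi_i(\cdot,t)$ is nondecreasing, 1-Lipschitz and convex, and vanishes at 0.*

*Proof.* In (a), monotonicity is clear. The vector $(Z_i(y_i+y_i')-Z_i(y_i))_i$ has the law of $(Z_i(y_i'))_i$, so the triangle inequality gives subadditivity.

In (b), only convexity needs an argument. For $0\le h\le\lambda$, let $A,B,C$ be the increments of $Z_i$ over $[0,h]$, $[h,\lambda]$ and $[\lambda,\lambda+h]$. They are nonnegative, so
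$$(A+B+C-t)^++(B-t)^+\ge(A+B-t)^++(B+C-t)^+.$$
Taking expectations gives $\phi_i(\lambda+h,t)+\phi_i(\lambda-h,t)\ge2\phi_i(\lambda,t)$. A continuous midpoint-convex function is convex. ∎

**Counting functions.** For a finite multiset $V$ of nonnegative reals, let $N_V(\theta)$ count its elements larger than $\theta$. For an integrable function $A\ge0$ on $(0,\infty)$, let $v(A)\in\mathbb R^m_{\ge0}$ be the nonincreasing vector with
$$\mathsf{Top}_\ell(v(A))=\int_0^\infty\min\{\ell,A(\theta)\}\,d\theta\qquad(\ell\in[m]).$$
It exists because the right side is concave and nondecreasing in $\ell$. Put $F(A)=f(v(A))$. The vector $v(N_V)$ lists the $m$ largest elements of $V$, padded with zeros. In particular, $F(N_v)=f(v)$ for $v\in\mathbb R^m_{\ge0}$. We write $\chi_\tau$ for the indicator of $(0,\tau)$.

A *product vector* $Y$ has $m$ independent, nonnegative, integrable coordinates. Define $\bar N_Y=\mathbf E[N_Y]$ and $\Phi_Y^S(t)=\sum_{i\in S}\mathbf E[(Y_i-t)^+]$. We omit $S$ when $S=[m]$, so $\Phi_Y(t)=\int_t^\infty\bar N_Y$.

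**Lemma 2.2.**

*(a) $F$ is monotone and subadditive. Also $F(A)\le\int A$, and $F(cA)\le cF(A)$ for $c\ge1$.*

*(b) Suppose $|A-a|\le Ra$ and $|A'-a|\le R'a$ on $(0,\tau)$, for a function $a\geq 0$ and numbers $R,R'\geq0$. Then*
$$|F(A)-F(A')|\le(R+R')F(a\chi_\tau)+\int_\tau^\infty|A-A'|.$$

*(c) Every product vector satisfies $\int\min\{1,\bar N_Y\}\le F(\bar N_Y)\le2\,\mathbf E[f(Y)]$.*

*Proof.* $\mathsf{Top}_\ell$ is linear on nonincreasing vectors. By majorization and the triangle inequality, it therefore suffices to prove (a), and each direction of (b), for $f=\mathsf{Top}_\ell$. Part (a) then holds pointwise under the integral. Part (b) follows from $|\min\{\ell,A\}-\min\{\ell,a\}|\le R\min\{\ell,a\}$ and the same bound for $A'$.

The first inequality of (c) is $\mathsf{Top}_1\le f$. For the second, Bernoulli's inequality and independence give, at each $\theta$,
$$\mathbf E[\min\{\ell,N_Y\}]\ge\ell\big(1-\mathbf E[(1-1/\ell)^{N_Y}]\big)\ge\ell\big(1-e^{-\bar N_Y/\ell}\big)\ge\tfrac12\min\{\ell,\bar N_Y\}.$$
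Thus $\mathsf{Top}_\ell(v(\bar N_Y))\le2\,\mathsf{Top}_\ell(\mathbf E[Y^\downarrow])$, where $Y^\downarrow$ is $Y$ sorted in nonincreasing order. Apply majorization and Jensen's inequality. ∎

**Lemma 2.3.** *Let $N\ge0$ be a random nonincreasing function with mean $\bar N$ and $\mathrm{Var}[N(\theta)]\le\bar N(\theta)<\infty$ for all $\theta$. If $K\ge\varepsilon^{-3}$, then $R:=\sup_\theta|N(\theta)-\bar N(\theta)|/(\bar N(\theta)+K)$ satisfies $\mathbf E[R]\le4\varepsilon$.*

*Proof.* For $s\ge0$, let $K_s=(1+\varepsilon)^sK$, and let $I_s$ be the interval on which $K_s\le\bar N+K<K_{s+1}$. For nonempty $I_s$, let $N_s^+$ and $N_s^-$ be the supremum and infimum of $N$ on $I_s$. Each is a monotone limit along a fixed sequence in $I_s$. So its mean is within $\varepsilon K_s$ of every value of $\bar N$ on $I_s$, and its variance is at most $K_{s+1}$ by Fatou's lemma. Hence
$$R\le\varepsilon+\max_{s,\pm}|N_s^\pm-\mathbf E[N_s^\pm]|/K_s.$$
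The second moment of this maximum is at most $2\sum_sK_{s+1}/K_s^2=2(1+\varepsilon)^2/(\varepsilon K)\le9\varepsilon^2$. ∎

Rare large values contribute almost additively to the expected norm.

**Lemma 2.4.** *Let $Y$ be a product vector with $\sum_{i\in S}\Pr[Y_i>T]\le\varepsilon$. Obtain $Y^T$ by replacing $Y_i$ with $\min\{Y_i,T\}$ for $i\in S$. Then*
$$\mathbf E[f(Y)]\le\mathbf E[f(Y^T)]+\Phi^S_Y(T)\le\mathbf E[f(Y)]/(1-\varepsilon).$$

*Proof.* The first bound is the triangle inequality. For the second, obtain $V$ from $Y$ by zeroing the coordinates in $S$ that exceed $T$, and put $e_i=\mathbf E[Y_i\mathbf 1_{Y_i>T}]$. The middle expression is at most $\mathbf E[f(V)]+\sum_{i\in S}e_i$.

With probability at least $1-\varepsilon$, no coordinate in $S$ exceeds $T$. Conditioned on this, $Y$ is a product vector that stochastically dominates $V$. So this event contributes at least $(1-\varepsilon)\mathbf E[f(V)]$ to $\mathbf E[f(Y)]$. The event that $i$ is the only coordinate in $S$ exceeding $T$ contributes at least $(1-\varepsilon)e_i$. These events are disjoint. ∎

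## 3 From random clocks to convex budgets

A *budget system* consists of caps $u\in\mathbb Q^m_{\ge0}$, budgets $b_1,\dots,b_r$, and convex nondecreasing costs $c_{ik}:[0,u_i]\to\mathbb R_{\ge0}$ with $c_{ik}(0)=0$. Our reduction produces a system whose budgets can be overspent by much more than the cost of any one machine.

**Theorem 3.1.** *Fix $\varepsilon$ and an integer $D\ge1$. Given a ClockNormLB instance and its excess oracle, we can list in polynomial time a family of budget systems, at least one of which is* correct *in the following sense.*

*(a) $c_{ik}\le1$ and $u_i\le2\,\mathsf{OPT}$ for all $i,k$.*

*(b) $y^*\le u$, and $\sum_ic_{ik}(y_i^*)\le b_k$ for all $k$.*

*(c) If $0\le y\le u$ and $\sum_ic_{ik}(y_i)\le b_k+Dk^3$ for all $k$, then $g(y)\le(1+O(\varepsilon))\mathsf{OPT}$.*

*The constant in $O(\varepsilon)$ is absolute. All costs can be evaluated to inverse-polynomial additive error in polynomial time, and each function $z\mapsto c_{ik}(zu_i)$ is $C$-Lipschitz for a known $C=C(\varepsilon,D)$.*

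The main step is the following comparison theorem.

**Theorem 3.2.** *Let $Y,W$ be product vectors, $S\subseteq[m]$, $K\ge\varepsilon^{-3}$ an integer, and $\tau,\eta,\rho,\beta\ge0$. Suppose that:*

*(i) $W_i$ stochastically dominates $Y_i$ for $i\notin S$;*

*(ii) $\Pr[Y_i>\tau]\le\rho$ and $\Pr[W_i>\tau]\le\rho$ for $i\in S$;*

*(iii) $\Phi^S_Y(t)\le\Phi_W^S(t)+K(\tau-t)^++\beta$ for all $t\ge0$;*

*(iv) $\bar N_W(\theta)\ge K/\varepsilon$ for $0<\theta<\tau-\eta$.*

*Then*
$$(1-16\varepsilon)\mathbf E[f(Y)]\le(1+46\varepsilon)\mathbf E[f(W)]+(1+\rho)\beta+2\rho\,\Phi_W^S(\tau)+3K\eta.$$

*Proof.* By (i), we may assume that $Y_i$ and $W_i$ have the same law for $i\notin S$. Write $\chi=\chi_\tau$, and let $\chi'$ be the indicator of $[(\tau-\eta)^+,\tau)$. By (iv),
$$K\chi\le\varepsilon\bar N_W+K\chi'.\tag{2}$$

Append to $Y$ another $K$ coordinates equal to 0, and to $W$ another $K$ coordinates equal to $\tau$. Replace each appended coordinate, and each coordinate in $S$, by a $\mathsf{Pois}(1)$ number of independent copies of itself. Let $\Pi_Y$ and $\Pi_W$ be the counting functions of the resulting multisets. Their means are $\bar N_Y$ and $\bar N_W+K\chi$. Lemma 2.3 applies to each of $N_Y,N_W,\Pi_Y,\Pi_W$, since their values are sums of independent Bernoulli and Poisson variables.

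*Step 1: from $Y$ to $\Pi_Y$.* For $i\in S$, let $q_i(\theta)=\Pr[Y_i>\theta]$ and $Q_i(z)=\inf\{\theta\ge0:q_i(\theta)\le z\}$. Independently for each $i$, take the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. Realize $Y_i$ as $Q_i(1-e^{-\Gamma_1})$, and its copies as the values $Q_i(\Gamma_a)$ with $\Gamma_a<1$.

Fix $\theta$ and let $q=q_i(\theta)$. Coordinate $i$ contributes $\mathbf 1[1-e^{-\Gamma_1}<q]$ to $N_Y(\theta)$ and $|\{a:\Gamma_a<q\}|$ to $\Pi_Y(\theta)$. Both have mean $q$. The first exceeds the second with probability $q-(1-e^{-q})\le q^2/2$, and then by exactly 1. So their expected absolute difference is at most $q^2$. By (ii),
$$\mathbf E\int_\tau^\infty|N_Y-\Pi_Y|\le\rho\,\Phi_Y^S(\tau),\qquad\text{and likewise}\qquad\mathbf E\int_\tau^\infty|N_W-\Pi_W|\le\rho\,\Phi_W^S(\tau).\tag{3}$$

Apply Lemma 2.2(b) to $N_Y+K\chi$ and $\Pi_Y+K\chi$, with $a=\bar N_Y+K$. By (2) and Lemma 2.2(a),(c), we have $F(a\chi)\le2\mathbf E[f(Y)]+2\mathbf E[f(W)]+K\eta$. Using Lemma 2.3, (3) and (iii),
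$$\mathbf E[f(Y)]\le\mathbf E[F(\Pi_Y+K\chi)]+8\varepsilon\big(2\mathbf E[f(Y)]+2\mathbf E[f(W)]+K\eta\big)+\rho\big(\Phi_W^S(\tau)+\beta\big).\tag{4}$$

*Step 2: from $\Pi_Y$ to $\Pi_W$.* Let $m'=|S|+K$. The copies in $\Pi_Y$ form a $\mathsf{Pois}(m')$ number of i.i.d. samples of a variable $X$, whose law is the average of the $m'$ replaced laws. Define $X'$ likewise for $\Pi_W$. By (iii), $\mathbf E[(X-t)^+]\le\mathbf E[(X'-t)^+]+\beta/m'$ for all $t\ge0$.

Every convex, nondecreasing, 1-Lipschitz function $h$ on $[0,\infty)$ has the form $h(z)=h(0)+\int(z-t)^+\omega(dt)$ for a measure $\omega$ of mass at most 1. Hence $\mathbf E[h(X)]\le\mathbf E[h(X')]+\beta/m'$.

Now $F(N_V)$ is the maximum of $f$ over all placements of at most $m$ elements of $V$ in distinct coordinates. It is therefore such a function of each single element. The term $K\chi$ just adds $K$ elements equal to $\tau$. Exchanging the samples one at a time gives
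$$\mathbf E[F(\Pi_Y+K\chi)]\le\mathbf E[F(\Pi_W+K\chi)]+\beta.\tag{5}$$

*Step 3: from $\Pi_W$ to $W$.* Let $A=\Pi_W+K\chi$, $A'=N_W+2K\chi'$ and $a=\bar N_W+2K$. Let $R$ and $R'$ be the variables of Lemma 2.3 for $\Pi_W$ and $N_W$. On $(0,\tau)$ we have $|A-a|\le Ra$ and, by (iv), $|A'-a|\le(R'+2\varepsilon)a$. Moreover $F(A')\le f(W)+2K\eta$, and (2) gives $F(a\chi)\le3\mathbf E[f(W)]+2K\eta$. By Lemma 2.2(b) and (3),
$$\mathbf E[F(\Pi_W+K\chi)]\le\mathbf E[f(W)]+2K\eta+10\varepsilon\big(3\mathbf E[f(W)]+2K\eta\big)+\rho\,\Phi_W^S(\tau).\tag{6}$$
Combining (4), (5) and (6) proves the theorem. ∎

**Proof of Theorem 3.1.** We describe the correct system through a sequence of guesses. The list contains one system for each outcome of the guesses.

*Parameters.* Guess $\mathsf{OPT}$ within a factor 2, and rescale work and time together so that $1/2\le\mathsf{OPT}\le1$. Let $B_k=\varepsilon(1+\varepsilon)^{k-1}$. Choose a constant $k_0$ with $Dk^3\le\varepsilon B_k$ for all $k>k_0$, and set
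$$K=\max\{\varepsilon^{-3},\,2Dk_0^3/\varepsilon\},\qquad\eta=\varepsilon/K,\qquad\delta=\varepsilon^3/K^2,\qquad a_k=\min\{1,\,2B_k/K\}.$$
Considering $k\le k_0$ and $k>k_0$ separately, we get
$$Dk^3a_k\le\varepsilon B_k\quad\text{for all }k.\tag{7}$$

*Caps.* Let $W=(Z_i(y_i^*))_i$. By Lemma 2.2(c), $\int\min\{1,\bar N_W\}\le2$. Hence $\tau^*:=\min\{\theta\ge0:\bar N_W(\theta)\le K/\varepsilon\}$ is at most 2, and $\Phi_W(\tau^*)\le2K/\varepsilon$. Guess the least multiple $\tau_0$ of $\eta$ with $\tau_0\ge\tau^*$. Guess the set
$$H=\{i:\phi_i(y_i^*,\tau_0)>\delta\},$$
which has at most $2K/(\varepsilon\delta)$ elements, and put $S=[m]\setminus H$.

The caps are multiples of $h=\delta/(2m)$ in $[0,1]$. For $i\in H$, guess the least such $u_i\ge y_i^*$. For $i\in S$, estimate $\phi_i(\cdot,\tau_0)$ within $\delta/2$ at all these multiples, and let $u_i$ be the largest one whose estimate is at most $2\delta$. Rounding $y_i^*\le1$ up gives a multiple that qualifies. Thus
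$$y_i^*\le u_i\quad\text{and}\quad\phi_i(u_i,\tau_0)\le3\delta\qquad(i\in S).\tag{8}$$

*Budgets.* Let $\Psi(t)=\Phi_W^S(t)+K(\tau_0-t)^+$. Let $r$ be the first index with $B_r\ge m+3K$, so that $B_r\ge\Psi(0)$. Consider the grid of points $(\varepsilon/m)(1+\varepsilon)^s$, $s\ge0$, ending at its first point $T\ge2/\varepsilon$. For each $k\le r$, guess the least grid point $t_k$ with $\Psi(t_k)\le B_k$, taking $t_k=\infty$ if there is none. The $t_k$ form a nonincreasing sequence of $O(\log m)$ terms from a set of size $O(\log m)$, so there are polynomially many choices.

Put $b_k=B_k/a_k$. Let $c_{ik}(\lambda)=\phi_i(\lambda,t_k)/a_k$ if $i\in S$ and $t_k<\infty$, and let $c_{ik}=0$ otherwise. Lemma 2.1 gives convexity and the Lipschitz constant $C=K/\varepsilon$. Part (b) is immediate. For (a), we have $\phi_i(u_i,t_k)\le u_i\le1\le2\,\mathsf{OPT}$. Also, for $i\in S$, (8) gives
$$\phi_i(u_i,t_k)\le3\delta+(\tau_0-t_k)^+\le3\delta+B_k/K\le2B_k/K.$$

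*Part (c).* Lowering $y_i$ to $\min\{y_i,y_i^*\}$ for $i\in H$ changes $g$ by at most $mh\le\varepsilon$. So assume $y_i\le y_i^*$ on $H$, and let $Y=(Z_i(y_i))_i$. By (7), $\Phi_Y^S(t_k)\le(1+\varepsilon)B_k$ whenever $t_k<\infty$.

Let $\alpha=(1+\varepsilon)^2$. Given a grid point $t'$, take the least $k$ with $B_k\ge\Psi(t')$. Then $t_k\le t'$ and $B_k\le(1+\varepsilon)\Psi(t')+\varepsilon$, so $\Phi^S_Y(t')\le\alpha\Psi(t')+2\varepsilon$.

Given any $t\ge0$, let $t'$ be the largest grid point that is at most $\max\{t,\varepsilon/m\}$. Then $t'\ge\min\{t/\alpha,T\}$ and $\Phi_Y^S(t)\le\Phi_Y^S(t')+\varepsilon$. Put $W'=\alpha W^T$, with $W^T$ as in Lemma 2.4. We obtain
$$\Phi_Y^S(t)\le\alpha\Psi(\min\{t/\alpha,T\})+3\varepsilon=\Phi^S_{W'}(t)+K(\alpha\tau_0-t)^++\alpha\Phi_W^S(T)+3\varepsilon.$$

Apply Theorem 3.2 to $Y$ and $W'$, with $3\eta$ in place of $\eta$ and with
$$\tau=\alpha(\tau_0+\eta),\qquad\rho=3\delta/\eta=3\varepsilon^2/K,\qquad\beta=\alpha\Phi_W^S(T)+3\varepsilon.$$
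Condition (i) is clear, and (ii) follows from (8) by Markov's inequality. We have just proved (iii). Condition (iv) holds because $\tau-3\eta\le\alpha\tau^*$ and $\tau^*<T$. Finally, $K\eta=\varepsilon$ and $\rho\,\Phi^S_{W'}(\tau)\le\rho\alpha\cdot2K/\varepsilon=O(\varepsilon)$. Therefore
$$g(y)\le(1+O(\varepsilon))\big(\mathbf E[f(W^T)]+\Phi_W^S(T)\big)+O(\varepsilon).$$
Since $T\min\{1,\bar N_W(T)\}\le2$, we have $\bar N_W(T)\le\varepsilon$. Lemma 2.4 now bounds the right side by $(1+O(\varepsilon))\mathsf{OPT}$. ∎

We cannot recognize a correct system, so our algorithms try every system and compare the results.

**Lemma 3.3.** *Given $y$ and the two oracles, we can compute $g(y)$ within a factor $1\pm O(\varepsilon)$ in deterministic polynomial time.*

*Proof.* Let $s=\sum_iy_i$, which we may assume is positive, so $g(y)\ge s/m$. Put $T=s/\varepsilon$ and $h=\varepsilon s/m^2$. By Markov's inequality and Lemma 2.4, we may truncate all coordinates at $T$ and add an estimate of $\sum_i\phi_i(y_i,T)$ at the end.

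Round each truncated coordinate randomly to an adjacent multiple of $h$, preserving its mean. For $kh<T$, the result exceeds $kh$ with probability $(\phi_i(y_i,kh)-\phi_i(y_i,kh+h))/h$. Estimate these probabilities within $h/T$, clip them to $[0,1]$, and take running minima. This defines an explicit product vector $Y$ whose coordinates have polynomial support size. Under a quantile coupling, the rounding and the estimation together move each coordinate by at most $2h$ in expectation. So they change the expected norm by at most $2\varepsilon g(y)$.

Let $K=\varepsilon^{-3}$, $K^*=K(K+1)/\varepsilon$, and $\tau=\min\{\theta\ge0:\bar N_Y(\theta)\le K\}$. Define $A=\bar N_Y$ below $\tau$, and $A=\min\{N_Y,K^*\}$ from $\tau$ on. Below $\tau$ we have $|N_Y-\bar N_Y|\le2R\bar N_Y$, with $R$ as in Lemma 2.3. From $\tau$ on,
$$\mathbf E|N_Y-A|\le\mathbf E[N_Y^2]/K^*\le(K+1)\bar N_Y/K^*\le\varepsilon\min\{1,\bar N_Y\}.$$
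Lemma 2.2 gives $|\mathbf E[F(A)]-\mathbf E[f(Y)]|\le9\varepsilon F(\bar N_Y)\le18\varepsilon\,\mathbf E[f(Y)]$.

The function $A$ depends only on the sorted list of the $K^*$ largest entries of $Y$. This list has polynomially many possible values, and a dynamic program over the coordinates computes its distribution. So we can compute $\mathbf E[F(A)]$. ∎

## 4 A (2+ε)-approximation on unrelated machines

**Theorem 4.1.** *For independent stationary clocks with given means, and with a value oracle for $f$ and an excess oracle, ClockNormLB has a deterministic polynomial-time $(2+O(\varepsilon))$-approximation algorithm.*

Let $D_0=240/\varepsilon$, and apply Theorem 3.1 with $D=D_0+3$. We run the following procedure on every listed system, and use Lemma 3.3 to select among the assignments found.

**LP relaxation.** Let $\tilde c_{ik}$ estimate $c_{ik}$ within $1/(m+n)$, clipped to $[0,1]$. There is an assignment variable $x_{ij}\ge0$ for each pair with $p_{ij}\le u_i$. To linearize the costs, let $Q=\lceil Cm\rceil$, and introduce $z_{i\lambda}\ge0$ for each multiple $\lambda$ of $u_i/Q$ in $[0,u_i]$. The constraints are:
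$$\sum_ix_{ij}=1\quad\forall j,\qquad\sum_\lambda z_{i\lambda}=1\quad\forall i,\qquad\sum_jp_{ij}x_{ij}\le\sum_\lambda\lambda z_{i\lambda}\quad\forall i,\tag{9}$$
$$\sum_{i,\lambda}\tilde c_{ik}(\lambda)z_{i\lambda}\le b_k+2\quad\forall k,\tag{10}$$
$$\sum_{i,j}\tilde c_{ik}(p_{ij})x_{ij}\le b_k+1\quad\forall k.\tag{11}$$

**Claim 4.2.** *The LP of a correct system is feasible.*

*Proof.* Let $x$ be the optimal assignment, and let $z$ select $y_i^*$ rounded up to the grid. In (10), the rounding adds at most 1, and so does the estimation. A convex function vanishing at 0 is superadditive, so $\sum_jc_{ik}(p_{ij})x_{ij}\le c_{ik}(y_i^*)$. This gives (11). ∎

**Rounding algorithm.** If the LP is feasible, we round $x$ by the next lemma. We take $A^k_{ij}=\tilde c_{ik}(p_{ij})$, with $x_{ij}=A^k_{ij}=0$ for pairs that have no variable.

**Lemma 4.3.** *Let $x$ be a fractional assignment, let $A^1,\dots,A^r\in[0,1]^{[m]\times J}$, and let $D_0\ge24$. In polynomial time we can find an assignment $\sigma$ in the support of $x$, and numbers $\xi_i\ge0$, such that:*

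*(a) $y^\sigma_i\le\sum_jp_{ij}x_{ij}+(1+\xi_i)P_i$ for all $i$, where $P_i=\max_{j:\sigma(j)=i}p_{ij}$, or $0$ if $i$ gets no job;*

*(b) $\sum_i\xi_i\le240/D_0$;*

*(c) $\big|\sum_jA^k_{\sigma(j)j}-\sum_{i,j}A^k_{ij}x_{ij}\big|\le D_0k^3$ for all $k$.*

**Analysis.** We first derive the theorem from the lemma.

**Proof of Theorem 4.1.** Consider a correct system, and let $L_i=\sum_jp_{ij}x_{ij}$. Both $L$ and $P$ are at most $u$. By (9), (10) and Jensen's inequality, $\sum_ic_{ik}(L_i)\le b_k+3$. By (11) and Lemma 4.3(c),
$$\sum_ic_{ik}(P_i)\le\sum_jc_{\sigma(j)k}(p_{\sigma(j)j})\le b_k+2+D_0k^3.$$
So Theorem 3.1(c) applies to both vectors. Since $\sum_i\xi_i\le\varepsilon$ and $P_i\le2\,\mathsf{OPT}$, Lemma 2.1(a) gives
$$g(y^\sigma)\le g(L)+g(P)+\sum_i\xi_iP_i\le(2+O(\varepsilon))\mathsf{OPT}.\qquad∎$$

### Proof of Lemma 4.3

We modify $x$ repeatedly, keeping it a fractional assignment and freezing each variable that is integral. Let $\mathcal E$ be the current set of fractional variables, viewed as edges between machines and jobs. The *slack* of machine $i$ is
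$$d_i=\sum_{j:(i,j)\in\mathcal E}(1-x_{ij}).$$
Every machine starts out *active*, which means that its work is held at its initial value. At some point it is *released*, and we set $\xi_i=(d_i-1)^+$ using its slack at that time. Its final work exceeds its work at that time by at most $d_iP_i$. This proves (a).

The algorithm runs in phases until $\mathcal E$ is empty. In a phase that starts with $s=|\mathcal E|$, we hold $\sum_{i,j}A^k_{ij}x_{ij}$ at its initial value for each $k$ with $D_0k^3<s$. Let $q$ be the number of these $k$. When we stop holding cost $k$, at most $D_0k^3$ variables are still fractional. This proves (c).

*Settling.* To *settle*, we move to a vertex of the polytope defined by the current constraints, and release every active machine with $d_i\le1$. We repeat this until no machine is released. These releases have $\xi_i=0$.

Consider the state after settling. Let $M$ be the set of active machines, and $J'$ the set of jobs with a fractional edge. Every member of $M\cup J'$ has at least two fractional edges. Since $x$ is a vertex, $|\mathcal E|\le|J'|+|M|+q$. Since $\sum_{e\in\mathcal E}(1-x_e)=|\mathcal E|-|J'|$, we get
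$$\sum_{i\in M}(d_i-1)\le q.\tag{12}$$

Call a fractional edge *loose* if its machine is released. Form a graph with edge set $\mathcal E$, whose vertices are $M\cup J'$ together with a separate leaf for each loose edge. Counting degrees gives
$$\#\{\text{loose edges}\}+\sum_{v\in M\cup J'}(\deg v-2)=2(|\mathcal E|-|J'|-|M|)\le2q.\tag{13}$$
No component is a cycle, because the slacks of the machines on it would average 1. So $\mathcal E$ splits into *threads*: paths, possibly closed, whose interior vertices have degree 2 and whose ends do not. By (13), the degrees other than 2 sum to at most $6q$. Hence there are at most $3q$ threads.

*A phase.* We first settle. If $q=0$, there are no threads and we are done. Otherwise $s>D_0q^3\ge24q$, so $w=\lfloor s/(24q)\rfloor$ is positive and at least $s/(48q)$.

Divide each thread into *blocks* of $2w+1$ consecutive edges, leaving at most $2w$ edges over. Each block has $w$ active machines in its interior, and these sets of machines are disjoint. In each block, release the interior machine of smallest slack. By (12), the values $\xi_i$ of these machines sum to at most $q/w$. We then settle again, which ends the phase.

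*Progress.* We claim that a block that still has a fractional edge now has a loose edge. Start at the fractional edge and walk along the block toward the machine that we chose in it. A job or active machine on the way has one fractional edge, and hence at least two. It had only two when the block was formed, so the next edge of the walk is fractional as well. We therefore reach a released machine along a fractional edge, which proves the claim.

Inequality (13) holds again after the second settling, so at most $2q$ blocks still have a fractional edge. Thus
$$|\mathcal E|\le2q(2w+1)+3q\cdot2w\le12qw\le s/2.$$
There are therefore logarithmically many phases, each solving at most $m+2$ LPs.

*Total excess.* A phase with $q\ge1$ has $s>D_0$ and $q<(s/D_0)^{1/3}$. It adds at most $48q^2/s\le48D_0^{-2/3}s^{-1/3}$ to $\sum_i\xi_i$. Since $s$ at least halves in each phase,
$$\sum_i\xi_i\le\frac{48}{D_0(1-2^{-1/3})}\le\frac{240}{D_0}.\qquad∎$$

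**Remark 4.4.** Lemma 4.3 is false with $\xi=0$, even for two costs. Take machines $0,\dots,n$ and unit jobs $1,\dots,n$, with $n$ even, where job $j$ may go left to machine $j-1$ or right to machine $j$. Let $x$ be the average of the $n+1$ injective assignments. Every fractional load is below 1, so $\xi=0$ forces $\sigma$ to be injective. The jobs going left then form a prefix. Let $A^1$ and $A^2$ count the jobs going left in the first and second halves. Their fractional values are about $3n/8$ and $n/8$. Under $\sigma$, either the first is $n/2$ or the second is 0.

**Remark 4.5.** If any one of our three structural assumptions is dropped, the problem contains set cover, and so has no constant-factor approximation unless $\mathsf P=\mathsf{NP}$ [8]. In each reduction the elements are unit jobs, and disallowed pairs get a huge size.

- *Without stationarity,* use one machine per set, the clock $\min\{\lambda,1\}+(\lambda-n)^+$, and $f=\ell_1$.
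- *Without independence,* use a machine $(X,j)$ for each set $X$ and each $j\in X$, available only to job $j$. Let $f=\ell_\infty$. The machines of one uniformly random set have clock $\lambda$, and the others have clock 0.
- *Without symmetry,* use these same machines, no noise, and $f(v)=\sum_X\max_{j\in X}|v_{(X,j)}|$.

In all three cases, the objective is proportional to the number of sets used.

## 5 A PTAS for machine-independent sizes and exchangeable clocks

Call a stationary clock *exchangeable* if, for every $h>0$, its increments over $[0,h],[h,2h],\dots$ form an exchangeable sequence. All nondecreasing Lévy processes and their mixtures have this property.

**Theorem 5.1.** *In the setting of Theorem 4.1, suppose that $p_{ij}=p_j$ for all $i,j$ and that every clock is exchangeable. Then ClockNormLB has a deterministic PTAS. The clocks may have different laws and different means.*

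We return to the original units of work and convert the budget systems accordingly. This preserves parts (b) and (c) of Theorem 3.1, and the bound $c_{ik}\le1$. Exchangeability restores subhomogeneity, by the argument used for Poisson jobs in [16].

**Lemma 5.2.** *For exchangeable clocks and integers $a\ge b\ge1$, we have $g(\frac aby)\le\frac abg(y)$.*

*Proof.* Cut each interval $[0,\frac aby_i]$ into $a$ equal parts, and let $X^1,\dots,X^a$ be the corresponding vectors of increments. The sum over any of the $a$ cyclic windows of length $b$ has the law of $(Z_i(y_i))_i$. These $a$ sums add up to $b\sum_kX^k$. Apply the triangle inequality. ∎

We use configurations in the manner of Hochbaum and Shmoys [13]. As in the norm-budgeted packing scheme of [1] for deterministic related machines, we classify machines by their work. Both papers can order the machines by speed. We have no such order, so we let an LP choose the machine for each configuration.

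Guess $\Lambda$ with $\Lambda\le\max_iy_i^*<(1+\varepsilon)\Lambda$. The maximum lies between $\sum_jp_j/m$ and $\sum_jp_j$, so there are $O(\log m)$ choices. Define the *levels* $\lambda_s=\Lambda(1+\varepsilon)^{-s}$ for $s\ge0$, ending with the first that is at most $\varepsilon\Lambda/m$. Discard jobs of size zero, and round the other sizes up to powers of $1+\varepsilon$. Let $n_p$ be the number of jobs of rounded size $p$. A size is *small* for level $s$ if it is at most $\varepsilon\lambda_s$.

A *configuration* $\gamma$ consists of a level $\lambda_\gamma$ and a multiset of sizes that are not small for it, with total at most $(1+4\varepsilon)\lambda_\gamma$. Let $\gamma(p)$ be the multiplicity of $p$, and call $v_\gamma=(1+4\varepsilon)\lambda_\gamma-\sum_pp\,\gamma(p)$ the *room* of $\gamma$. Each level has at most $\kappa=\kappa(\varepsilon)$ configurations. Choose a constant $s_0\ge1$ with
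$$\sum_{s\ge s_0}8\kappa^2(s+1)(1+\varepsilon)^{-s}\le\varepsilon.\tag{14}$$
A configuration is *high* if its level has index below $s_0$, and *low* otherwise.

**Algorithm 1.** Try all guesses, and select among the outputs using Lemma 3.3.

**P1.** Guess a correct budget system for $D=\kappa s_0+4$, and define $\tilde c$ as in Section 4. For each high $\gamma$, guess the number $N^*_\gamma\le m$ of machines using it. Require at least one machine at level $\lambda_0$.

**P2.** Solve the following LP. Each machine $i$ fractionally chooses either to be idle or to use a configuration with $\lambda_\gamma\le u_i$. Let $x_{i\gamma}$ be the weight of $\gamma$, and write $N_\gamma=\sum_ix_{i\gamma}$. A variable $e_p\ge0$ counts the jobs of size $p$ that are placed as small jobs. We require $N_\gamma=N_\gamma^*$ for high $\gamma$, and
$$\sum_{i,\gamma}\tilde c_{ik}(\lambda_\gamma)x_{i\gamma}\le b_k+1\quad\forall k,\tag{15}$$
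$$e_p+\sum_\gamma\gamma(p)N_\gamma\ge n_p,\qquad\sum_{p'\ge p}p'e_{p'}\le\sum_{\gamma:\,\varepsilon\lambda_\gamma\ge p}v_\gamma N_\gamma\qquad\forall p.\tag{16}$$

**P3.** Pack all jobs into $\lceil N_\gamma\rceil$ bins of each configuration $\gamma$, using Lemma 5.4.

**P4.** Round $x$ using Lemma 5.5. Let $\hat\lambda_i$ be the level chosen for machine $i$, or 0 if it is idle.

**P5.** For each $\gamma$, match as many of its bins as possible to distinct machines that chose $\gamma$. Put all unmatched bins on one machine at level $\lambda_0$.

**Analysis.**

**Claim 5.3.** *For the right guesses, the LP is feasible.*

*Proof.* Start from an optimal assignment. Empty every machine whose work is below the last level onto a machine of maximum work. This moves at most $\varepsilon\Lambda$ work. Give every other machine the level with $\lambda_s\le y_i^*<(1+\varepsilon)\lambda_s$. Its rounded work is at most $(1+2\varepsilon)(1+\varepsilon)\lambda_s\le(1+4\varepsilon)\lambda_s$. Its jobs therefore define a configuration whose room holds its small jobs, which gives (16). Theorem 3.1(b) and monotonicity give the caps and (15). ∎

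**Lemma 5.4.** *Given an LP solution, we can carry out step P3 with work at most $(1+5\varepsilon)\lambda_\gamma$ in each bin of configuration $\gamma$.*

*Proof.* Fill the places prescribed by the configurations as far as possible. At most $e_p$ jobs of each size $p$ remain. Take them in nonincreasing order of size. Put each into a bin for which it is small and whose small jobs so far total less than its room. If a job of size $p$ had no such bin, then together with the earlier jobs it would violate the second inequality of (16). Each room is exceeded by at most $\varepsilon\lambda_\gamma$. ∎

**Lemma 5.5.** *For a correct system, we can round $x$ in polynomial time so that:*

*(a) each high $\gamma$ is chosen exactly $N_\gamma^*$ times;*

*(b) each low $\gamma$ at level $\lambda_s$ is chosen at least $\lceil N_\gamma\rceil-4\kappa(s+1)$ times;*

*(c) $\sum_ic_{ik}(\hat\lambda_i)\le b_k+Dk^3$ for all $k$.*

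*Proof.* Form a list of linear functions of $x$. The $k$th cost in (15) takes position $2k-1$. The counts $N_\gamma$ of the low configurations take the even positions, in order of increasing level index. So a count at level $\lambda_s$ has position at most $2\kappa(s+1)$. Unused positions hold the zero function.

Let $t$ run from the last position down to 0. In step $t$, move to a vertex of the polytope of fractional choices that preserve the high counts, the values of the first $t$ functions, and all choices that are already integral. There are at most $\kappa s_0+t$ equations besides one per machine. So at most $\kappa s_0+t$ machines remain fractional.

Each machine contributes a number in $[0,1]$ to each function. Function $t$ is unchanged through step $t$, and hence changes by at most $\kappa s_0+t$ overall. At $t=0$ the polytope is a transportation polytope with integral data, so the vertex is integral.

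This gives (a). Part (b) follows from $1+\kappa s_0+2\kappa(s+1)\le4\kappa(s+1)$. Including the estimation error, cost $k$ is at most $b_k+2+\kappa s_0+2k$, which gives (c). ∎

**Proof of Theorem 5.1.** There are polynomially many guesses, since there are only constantly many high configurations. Consider the right guesses. By Lemmas 5.4 and 5.5 and by (14), the unmatched bins have total work at most
$$\sum_{s\ge s_0}\kappa\cdot4\kappa(s+1)\cdot2\lambda_s\le\varepsilon\Lambda.$$
The output $\sigma$ therefore satisfies $y^\sigma\le(1+6\varepsilon)\hat\lambda$. We have $\hat\lambda\le u$, so Lemma 5.5(c) and Theorem 3.1(c) give $g(\hat\lambda)\le(1+O(\varepsilon))\mathsf{OPT}$. By Lemma 5.2,
$$g(y^\sigma)\le(1+6\varepsilon)g(\hat\lambda)\le(1+O(\varepsilon))\mathsf{OPT}.\qquad∎$$

Exchangeability is used only in the last step, and (1) shows that this step can fail without it. We do not know whether machine-independent sizes admit a PTAS for all stationary clocks.
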